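# Sharp resolution limits for a polygenic normal mixture model with genotype frequencies bounded below

Claude

*Autonomous unpublished manuscript*

A trait governed by several genes and a normal environment follows a normal mixture with a common variance. The number of components can be exponential in the number of genes. In this paper we determine how far such a mixture can be resolved from $N$ independent phenotypes. We assume that the total variance is at most one and that the loci contribute independently. Their distributions are bounded, unknown and possibly all different, and each takes both of its extreme values with probability at least a known $p<1/2$. The answer is governed by the exponent

$$\gamma=1+\frac4\pi\arctan\frac{\pi}{\log((1-p)/p)},$$

which takes every value between 1 and 3. With at most $k$ loci, where $k\ge\log N$, the minimax absolute error for the environmental variance has the exact order $\min\{1,k/(\log N)^\gamma\}$. If this variance is known, then $\exp(\Theta(k^{1/\gamma}))$ observations are necessary and sufficient to distinguish $k$ loci from a trait in which a small fixed amount of genetic variance lies beyond the largest $Dk$ loci, for a large constant $D$. If this variance is bounded below, then for any number of loci the quantile with tail probability $e^{-s}$ can be estimated with vanishing relative error when $\log N\le s=o((\log N)^\gamma)$, but not when $s$ exceeds a constant multiple of $(\log N)^\gamma$.

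**Key words:** Finite mixture distribution, polygenic inheritance, heritability, minimax rate, zeros of moment generating functions, extreme quantiles.

## 1 Introduction

Normal mixtures are a standard tool for reading the genetics of a quantitative trait from its distribution. A single gene splits a population into two or three normal groups, and fitting these groups is known as commingling analysis (MacLean et al 1976, Kwon et al 1990, Roeder 1994). A large number of small genes, on the other hand, produces a nearly normal distribution, which looks like environmental noise. Attempts to infer the number of genes from phenotypes go back at least to Castle (1921).

Wang and Fu (2007) fitted a normal mixture with a common variance and an unknown number of components to measurements of sodium-lithium countertransport. Their posterior gave substantial weight to four components, one more than a gene with two alleles can produce. They left open whether this points to polygenic inheritance. Behind their question lies a general one: how many genes can be told apart from normal variation by a sample of phenotypes, using any method at all?

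General mixture theory does not settle this. For $K$ components with bounded means, Wu and Yang (2020) estimate the common variance with error $O(KN^{-1/(2K)})$. This bound is informative only for $K=O(\log N/\log\log N)$, whereas $k$ genes can give $K=3^k$. Kotekal (2024) allows any number of components with means in a fixed interval, and finds the minimax squared error $(\log\log N/\log N)^2$. The means generated by $k$ genes, however, can spread over a range of order $\sqrt k$.

The closest work on sums of many terms is that of Chen, De and Servedio (2020). They use the cumulants of a noisy linear form to test whether it has at most $k$ terms. Their tests take about $k^{O(k)}$ observations for well-behaved covariate distributions, and a tower of height $O(k)$ for general bounded ones. Bao et al (2025) treat polynomials, with a gap between the numbers of terms under the two hypotheses. Both papers require the underlying variables to have one known distribution. In a natural population, allele frequencies and dominance are unknown and change from gene to gene.

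In this paper we let every locus have its own unknown distribution, subject to a lower bound $p$ on the probabilities of its two extreme values. We prove upper and lower bounds with matching exponents for three problems: separating genetic from environmental variance, deciding between few and many genes, and predicting extreme phenotypes. All three have their threshold at $(\log N)^\gamma$, where $\gamma$ depends continuously on $p$. Since $\gamma>1$, the common variance can be estimated for mixtures with more components than any power of $N$. For the same reason, quantiles can be estimated at tail probabilities smaller than any power of $1/N$.

The exponent comes from an angle. The frequency bound keeps the complex zeros of the moment generating function out of a sector, and the opening of this sector determines how far the empirical moment generating function can be continued. Zero-free sectors were used for normal approximation by Michelen and Sahasrabudhe (2019). Continuation by a kernel that is large in only one direction is a classical idea of Mittag-Leffler and Carleman (1926). Our lower bounds use the duality between moment matching and polynomial approximation (Lepski, Nemirovski and Spokoiny 1999, Cai and Low 2011). Here duality only produces fractional numbers of genes. We make them whole by combining the theorem of Hobby and Rice (1965) with digit-by-digit rounding, as in Lovász, Spencer and Vesztergombi (1986).

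Section 2 sets up the model. Section 3 describes the estimator and gives its optimal rate. Section 4 treats the choice between few and many genes, and Section 5 treats extreme quantiles. Section 6 contains a discussion. All proofs are in the Appendix.

## 2 Polygenic Mixture Model

Consider first a gene with two alleles of frequencies $\xi$ and $1-\xi$. Under random mating, its genotypes have probabilities $\xi^2$, $2\xi(1-\xi)$ and $(1-\xi)^2$. Its contribution to the trait takes two values if one allele is dominant, and in general three. The following definition covers both cases.

Fix $p\in(0,1/2)$. A *locus* is a bounded, nonconstant random variable $X$ with mean zero, whose distribution gives mass at least $p$ to each of the two endpoints of its support. Nothing is assumed about the remaining mass. Thus a locus may have many alleles and any kind of dominance. It may also be a block of linked and interacting genes, provided the block meets the frequency condition. Its range $a$ and variance $v$ satisfy

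$$pa^2/2\le v\le a^2/4. \tag{2.1}$$

The data $Y_1,\dots,Y_N$ are independent copies of

$$Y=\mu+\sum_{l=1}^{n}X_l+\sigma Z,\qquad \operatorname{Var}Y\le 1, \tag{2.2}$$

where the $X_l$ are loci, $Z$ is standard normal, and all these variables are independent. The mean $\mu$, the number $n\ge0$ and the distributions of the loci are unknown. So is $\sigma\ge0$, except in Section 4. We write $a_l$ and $v_l$ for the range and variance of $X_l$.

Let $\mathcal P$ be the class of all models (2.2), and let $\mathcal P_k$ be the subclass with $n\le k$. When $\sigma>0$ and the loci take finitely many values, (2.2) is a finite normal mixture with common variance $\sigma^2$.

Throughout the paper we use the notation

$$L=\log N,\qquad \theta=\log\frac{1-p}{p},\qquad \phi=\arctan\frac\pi\theta,\qquad \alpha=\frac{2\phi}{\pi},\qquad \gamma=1+2\alpha. \tag{2.3}$$

Thus $0<\alpha<1$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, these constants and the meaning of "large $N$" depend only on $p$.

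## 3 The Estimation Procedure

Let $M(z)=\mathbb E e^{z(Y-\mu)}$ for complex $z$. The environment contributes the factor $e^{\sigma^2z^2/2}$ to $M$, and this factor has no zeros. Each locus contributes a factor that is determined by its zeros. A contour integral of $M'/M$ therefore gives $\sigma^2$ plus a sum over zeros, and a suitable kernel makes that sum small.

Let $E_\alpha(\zeta)=\sum_{j\ge0}\zeta^j/\Gamma(1+\alpha j)$ be the Mittag-Leffler function. Put $q=\lceil 3+1/\alpha\rceil$ and, for $d>0$,

$$G(\zeta)=\Gamma(1+\alpha)\frac{E_\alpha(\zeta)-1}{\zeta},\qquad h_d(z)=\frac1{z^2}\,G\Big(\frac1{dz}\Big)^q. \tag{3.1}$$

The function $G$ is entire, with $G(0)=1$. The procedure has four steps.

**1. Setting the scales:** Put $R=c_0\sqrt L$ and $\delta=R^{-\gamma}$. Here $c_0>0$ is a small constant depending on $p$, which is fixed in Lemma 3.

**2. Transforming the data:** With $\bar Y$ the sample mean, form
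$$\hat M(z)=\frac1N\sum_{i=1}^Ne^{z(Y_i-\bar Y)}.$$

**3. Choosing the contour:** Let $\hat r$ be the smallest $r\in[R,2R]$ that maximizes $\min_{|z|=r}|\hat M(z)|$. The maximum is positive, because the zeros of $\hat M$ are isolated.

**4. Integrating:** For a function $h$ on this circle, put
$$\hat I(h)=\frac1{2\pi i}\oint_{|z|=\hat r}h(z)\frac{\hat M'(z)}{\hat M(z)}\,\mathrm dz .$$
The number $\hat I(h_\delta)$ is real by symmetry. Its truncation to $[0,1]$ is the estimate $\hat\sigma^2$.

The procedure uses $p$, but it needs no information about the number of loci.

**Theorem 1** *Fix $p\in(0,1/2)$ and let $N$ be large.*

*(a) For every model in $\mathcal P$,*
$$\mathbb E|\hat\sigma^2-\sigma^2|\le C\Big(L^{-\gamma}+\sum_l\min\{v_l,L^{-\gamma}\}\Big).$$

*(b) For every $k\ge L$,*
$$c\min\Big\{1,\frac{k}{L^\gamma}\Big\}\le\inf_{\tilde\sigma^2}\sup_{\mathcal P_k}\mathbb E|\tilde\sigma^2-\sigma^2|\le C\min\Big\{1,\frac k{L^\gamma}\Big\},$$
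*where the infimum is over all estimators. The lower bound already holds for loci that take two values.*

In particular, $\sigma^2$ can be estimated consistently over $\mathcal P_k$ if and only if $k=o((\log N)^\gamma)$. If $\operatorname{Var}Y\ge1/2$, the same rate holds for the heritability $1-\sigma^2/\operatorname{Var}Y$. Indeed, $\operatorname{Var}Y$ can be estimated at the rate $N^{-1/2}$, and the two models used in the lower bound have the same total variance. Table 1 gives some values of the exponent.

Table 1: The exponent $\gamma$ as a function of the frequency bound $p$.

| $p$ | 0.4 | 0.25 | 0.2 | 0.1 | 0.04 | 0.01 | 0.001 |
|---|---|---|---|---|---|---|---|
| $\gamma$ | 2.84 | 2.57 | 2.47 | 2.22 | 1.99 | 1.76 | 1.54 |

**Example 1** Wang and Fu (2007) simulate a gene with allele frequency $0.8$ and three equally spaced genotype means. Consider up to $k\ge L$ such additive genes, with unknown effects and unknown frequencies in $[0.2,0.8]$. Each gene is the sum of two independent, identically distributed, two-valued loci with $p=0.2$. Hence Theorem 1(a) applies. The matching lower bound for genes of this form is included in Proposition 1 of the Appendix. The minimax error has order $\min\{1,k/L^\gamma\}$ with $\gamma\approx2.47$.

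**Example 2** Keep the same allele frequencies, but allow arbitrary dominance. Every genotype has probability at least $0.04$, so every gene is a locus with $p=0.04$. Conversely, each two-valued locus with $p=0.04$ is realized by a dominant gene in this class. The exact exponent is now $\gamma\approx1.99$. Thus allowing dominance changes the power of $\log N$.

## 4 Few Genes or Many

A sum of very many small loci is arbitrarily close in law to a normal variable. To ask whether such loci are present, we therefore suppose that $\sigma^2$ is known, for instance from genetically identical individuals. For positive integers $k,D$ and for $\varepsilon\in(0,1)$, consider two hypotheses within $\mathcal P$:

- $H_0$: there are at most $k$ loci.
- $H_1$: after the $Dk$ loci of largest variance are removed, the remaining loci have total variance at least $\varepsilon$.

Let $N^*(k)$ be the smallest sample size at which, for every known value of $\sigma^2$, some test has maximal error probabilities summing to at most $1/3$.

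**Theorem 2** *Fix $p\in(0,1/2)$. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, all sufficiently large $D$ and all sufficiently large $k$,*
$$c\,k^{1/\gamma}\le\log N^*(k)\le C\,k^{1/\gamma}.$$
*The constants and the thresholds for $D$ and $k$ depend only on $p$ and $\varepsilon$. The upper bound holds for every $\varepsilon\in(0,1)$, and the lower bound holds for every $D\ge1$.*

The test averages $\hat I(h_d)$ over a fixed number of scales $d$ and compares the result with $\sigma^2$. The lower bound applies to every procedure, including those based on a posterior distribution for the number of components.

## 5 Extreme Phenotypes

The same exponent governs a question about the distribution of $Y$ alone, with no restriction on the number of loci. For $\sigma>0$, define $x_s$ by

$$\mathbb P(Y-\mu>x_s)=e^{-s}.$$

The largest observation in the sample corresponds to $s\approx L$. The next theorem shows that reliable extrapolation is possible much further.

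**Theorem 3** *Fix $p\in(0,1/2)$ and $\sigma_0^2\in(0,1/2]$, and consider the models in $\mathcal P$ with $\sigma\ge\sigma_0$. Let $N$ be large. The constants and the threshold for $N$ depend only on $p$ and $\sigma_0$.*

*(a) For every $s\ge L$ there is an estimator $\hat x_s$ such that, for all these models,*
$$\mathbb E\Big|\frac{\hat x_s}{x_s}-1\Big|\le C\exp\Big\{-c\Big(\frac{L^\gamma}{s}\Big)^{1/(\gamma-1)}\Big\}+\frac C{\sqrt s}.$$

*(b) If $s\ge CL^\gamma$, then every estimator $\tilde x_s$ has $\mathbb E|\tilde x_s/x_s-1|\ge c$ for at least one of these models.*

The observations deviate from the mean by at most a multiple of $(\log N)^{1/2}$, with high probability. They nevertheless determine quantiles, up to a factor $1+o(1)$, at all larger distances of order $o((\log N)^{\gamma/2})$.

## 6 Conclusions and Discussion

Under model (2.2), a sample of $N$ phenotypes separates on the order of $(\log N)^\gamma$ genes from normal variation, and in the worst case no more. The exponent tends to 3 as $p\to1/2$ and decreases to 1 as rarer genotypes are admitted. The same quantity marks the limit of extrapolation into the tails.

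The results are asymptotic, and we have not computed the constants. They describe when a question of the kind raised by Wang and Fu (2007) can be answered, but they do not decide it for their 190 observations. The upper bounds rely on a normal environment, on independence between loci and on a valid value of $p$. The lower bounds remain valid in any larger model.

Several questions are left open. These include the exact rate for $k<\log N$, adaptation to an unknown $p$, the smallest admissible $D$ in Theorem 2, and the effect of linkage along whole chromosomes.

## A Proof of Theorem 1

We assume throughout that $N$ is large enough that $R\ge1$. Put

$$\Sigma=\{z\ne0:|\arg z|<\phi\},\qquad S=\{x+iy:|y|\ge|x|\tan\phi\}.$$

Thus $S$ is the complement of $\Sigma\cup(-\Sigma)$. Zeros are counted with multiplicity, and $\kappa_j$ denotes the $j$th cumulant.

### A.1 The zeros of a locus

**Lemma 1** *Let $X$ be a locus with range $a$ and largest value $b$. Let $z_i$ be the zeros of $M_X(z)=\mathbb Ee^{zX}$. Then $z_i\in S$, $|z_i|>1/a$, and $\sum_i|z_i|^{-j}\le Ca^j$ for $j=2,3$. Moreover,*

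$$\frac{M_X'(z)}{M_X(z)}=\sum_i\Big(\frac1{z-z_i}+\frac1{z_i}\Big),\qquad \kappa_j(X)=-(j-1)!\sum_iz_i^{-j}\quad(j\ge2), \tag{A.1}$$

*and*

$$\Big|\frac{M_X'(z)}{M_X(z)}-b\Big|\le\frac{C}{|z|(\phi-|\arg z|)},\qquad z\in\Sigma. \tag{A.2}$$

*Proof.* Since $|M_X(z)|\le e^{a|z|}$, Jensen's formula gives at most $eat$ zeros in $|z|\le t$. Since $\mathbb EX=0$, we have $|M_X(z)-1|\le e-2<1$ for $|z|\le1/a$. These two facts give the bounds on $|z_i|$ and on the sums. Hadamard's theorem and $M_X'(0)=0$ give $M_X(z)=\prod_i(1-z/z_i)e^{z/z_i}$, which implies (A.1).

Now write $M_X(z)=e^{bz}B(z)$, where

$$B(z)=p+\int_{[0,a]}e^{-zx}\,\lambda(\mathrm dx)$$

and $\lambda$ is a positive measure of mass $1-p$. A point of $\Sigma$ in the upper half-plane has the form $z=y(\beta+i)$, with $y>0$ and $\beta>\beta_0=\cot\phi=\theta/\pi$. With $t=xy$,

$$\operatorname{Re}[(1+i\beta)e^{-zx}]=e^{-\beta t}(\cos t+\beta\sin t).$$

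The derivative of the right side in $t$ is $-(1+\beta^2)e^{-\beta t}\sin t$. Its minimum over $t\ge0$ is therefore $-e^{-\pi\beta}$. Hence

$$\operatorname{Re}[(1+i\beta)B(z)]\ge p-(1-p)e^{-\pi\beta}=p\big(1-e^{-\pi(\beta-\beta_0)}\big).$$

We also have $\operatorname{Re}B(z)\ge p-e^{-\pi\beta/2}$, because $\cos t\ge0$ for $0\le t\le\pi/2$. Use the first bound for bounded $\beta$ and the second for large $\beta$. Since $\beta-\beta_0\ge\phi-\arg z$, we obtain

$$|B(z)|\ge c(\phi-|\arg z|).$$

This extends to all of $\Sigma$ by conjugation and continuity. Thus $M_X$ has no zeros in $\Sigma$. The same argument for $-X$ excludes zeros in $-\Sigma$. Finally, $|B'(z)|\le\sup_{x\ge0}xe^{-x\operatorname{Re}z}\le C/|z|$ on $\Sigma$, which proves (A.2). ∎

### A.2 The contribution of one locus

We use the classical asymptotics of the Mittag-Leffler function (Gorenflo et al 2014, Chapter 3). For fixed $\phi'\in(\alpha\pi/2,\alpha\pi)$, as $|\zeta|\to\infty$,

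$$E_\alpha(\zeta)=\alpha^{-1}\exp(\zeta^{1/\alpha})\,\mathbf 1\{|\arg\zeta|\le\phi'\}+O(1/|\zeta|)$$

uniformly in the argument. It follows that

$$|E_\alpha(\zeta)|+|G(\zeta)|\le Ce^{|\zeta|^{1/\alpha}}\quad(\zeta\in\mathbb C),\qquad E_\alpha(x)\ge ce^{x^{1/\alpha}}\quad(x\ge0). \tag{A.3}$$

Let $\Pi=\{z\in\Sigma:\operatorname{Re}z^{-1/\alpha}>1\}$. The asymptotics also give

$$|E_\alpha(1/z)|\le C,\qquad |h_1(z)|\le C\min\{|z|^{-2},|z|^{q-2}\},\qquad z\notin\Pi,\ z\neq0. \tag{A.4}$$

In particular, (A.4) holds on $S\setminus\{0\}$.

**Lemma 2** *For a locus $X$ with range $a$, variance $v$ and zeros $z_i$, put $F_d(X)=-\sum_ih_d(z_i)$. Then $|F_d(X)|\le C\min\{v,d^2\}$. If $a\le d$, then also $|F_d(X)-v|\le Cva/d$.*

*Proof.* Since $F_d(X)=d^2F_1(X/d)$, we may take $d=1$.

If $a\le1$, all zeros satisfy $|z_i|>1$, so that $|h_1(z_i)-z_i^{-2}|\le C|z_i|^{-3}$. Lemma 1 and (2.1) then give $|F_1(X)-v|\le Ca^3\le Cva$.

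It remains to show that $|F_1(X)|\le C$ for every $a$. The boundary of $\Pi$ is a rectifiable Jordan curve. It consists of $0$ and the points $z=(1+iy)^{-\alpha}$, $y\in\mathbb R$. At these points,

$$\phi-|\arg z|=\alpha(\pi/2-\arctan|y|)\ge\alpha(1+y^2)^{-1/2}=\alpha|z|^{1/\alpha}.$$

The function $h_1$ is analytic outside $\overline\Pi$ and is $O(z^{-2})$ at infinity. By (A.4), it is continuous up to the boundary from outside if we set $h_1(0)=0$. Cauchy's formula for the exterior domain gives

$$\oint_{\partial\Pi}h_1(z)\,\mathrm dz=0,\qquad \frac1{2\pi i}\oint_{\partial\Pi}\frac{h_1(z)}{z-z_i}\,\mathrm dz=-h_1(z_i).$$

The series in (A.1) converges uniformly on $\partial\Pi$. Therefore

$$F_1(X)=\frac1{2\pi i}\oint_{\partial\Pi}h_1(z)\Big(\frac{M_X'(z)}{M_X(z)}-b\Big)\mathrm dz .$$

By (A.2) and (A.4), the integrand is at most $C|z|^{q-3-1/\alpha}\le C$ in absolute value. ∎

### A.3 The upper bound

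Put $A=1/(4p)$. Hoeffding's lemma and (2.1) give $|M(z)|\le e^{A|z|^2}$ for every model in $\mathcal P$.

**Lemma 3** *The constant $c_0$ can be chosen so that $e^{qR^2}\le N^{1/20}$ and the following holds for large $N$ and every model in $\mathcal P$. With probability at least $1-N^{-1/4}$, the function $M$ has no zeros on $|z|=\hat r$, and*
$$|\hat M'/\hat M-M'/M|\le N^{-1/4}$$
*on this circle and on the real interval $[0,4R]$.*

*Proof.* The constants in this proof do not depend on $c_0$. Hence every factor $e^{CR^2}=N^{Cc_0^2}$ can be made smaller than any given positive power of $N$.

Let $\tilde M(z)=N^{-1}\sum_ie^{z(Y_i-\mu)}$. On $|z|=6R$,
$$\mathbb E|\tilde M(z)-M(z)|^2\le M(2\operatorname{Re}z)/N\le e^{CR^2}/N.$$
Cauchy's formula gives $\mathbb E\sup_{|z|\le5R}|\tilde M-M|^2\le e^{CR^2}/N$. So, outside an event of probability $e^{CR^2}N^{-1/3}$, we have $|\tilde M-M|\le N^{-1/3}$ on this disc and $|\bar Y-\mu|\le N^{-1/3}$. Since $\hat M(z)=e^{-z(\bar Y-\mu)}\tilde M(z)$, Cauchy's estimate then gives

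$$|\hat M-M|+|\hat M'-M'|\le e^{CR^2}N^{-1/3},\qquad |z|\le4R. \tag{A.5}$$

Next we use the minimum modulus theorem (Levin 1980, Chapter I, Theorem 11). If $f$ is analytic on $|z|\le2e\rho$, $f(0)=1$ and $0<\eta<1$, then

$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|=2e\rho}|f(w)|$$

on $|z|\le\rho$, outside a family of discs whose radii sum to at most $4\eta\rho$.

Take $f=M$, $\rho=2R$ and $\eta=1/32$. The diameters of the exceptional discs sum to at most $R/2$. Hence $|M|\ge e^{-CR^2}$ on some circle with radius in $[R,2R]$. By (A.5) and the definition of $\hat r$, both $|\hat M|$ and $|M|$ are at least $e^{-CR^2}$ on $|z|=\hat r$, provided $c_0$ is small. On the real line both functions are at least 1, by Jensen's inequality.

On both sets, (A.5) now bounds the difference of the logarithmic derivatives by $e^{CR^2}N^{-1/3}$. Choosing $c_0$ small completes the proof. ∎

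Work on the event of Lemma 3, and let $I(h)$ be the integral $\hat I(h)$ with $M$ in place of $\hat M$. Let $d\ge\delta$. On the contour, $|dz|^{-1/\alpha}\le(\delta R)^{-1/\alpha}=R^2$. Thus (A.3) gives $|h_d|\le CR^{-2}e^{qR^2}$ there, and

$$|\hat I(h_d)-I(h_d)|\le CN^{-1/5}.$$

Now let $z_i$ run over all zeros of $M$. By Lemma 1 and (2.1),

$$\frac{M'(z)}{M(z)}=\sigma^2z+\sum_i\Big(\frac1{z-z_i}+\frac1{z_i}\Big),\qquad \sum_i|z_i|^{-2}\le C. \tag{A.6}$$

The function $h_d$ is analytic for $z\ne0$ and equals $z^{-2}+O(z^{-3})$ at infinity. Integrating (A.6) term by term gives

$$I(h_d)=\sigma^2-\sum_{|z_i|>\hat r}h_d(z_i).$$

By (A.4), $|h_d(z_i)|\le C|z_i|^{-2}(d|z_i|)^q$. Adding the zeros inside the circle to this sum therefore changes it by at most $C(dR)^q$. We conclude that

$$\Big|\hat I(h_d)-\sigma^2-\sum_lF_d(X_l)\Big|\le C\big((dR)^q+N^{-1/5}\big),\qquad d\ge\delta. \tag{A.7}$$

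For $d=\delta$ we have $(\delta R)^q=R^{-2\alpha q}\le R^{-2\gamma}=\delta^2$, and $\delta^2=c_0^{-2\gamma}L^{-\gamma}$. Outside the event of Lemma 3, the error of $\hat\sigma^2$ is at most 1. Lemma 2 now proves part (a), and with it the upper bound in part (b).

### A.4 An inequality for cumulants

For $a\ge0$ and $|u|\le\theta$, let $X(a,u)$ be $a$ times a centered Bernoulli variable with success probability $1/(1+e^u)$. For $a>0$ this is a two-valued locus. Its zeros are the points $(u+i\pi n)/a$ with $n$ an odd integer. By (A.1), its cumulants are

$$\kappa_j(a,u)=-2(j-1)!\sum_{n=1,3,5,\dots}\operatorname{Re}\Big(\frac a{u+i\pi n}\Big)^j,\qquad j\ge2. \tag{A.8}$$

For an integer $m$, let $\Omega_m=[0,m^\alpha]\times[-\theta,\theta]$.

**Lemma 4** *For all large $m$ and all real $c_2,\dots,c_m$,*
$$|c_2|\le C\max_{(a,u)\in\Omega_m}\frac{|\sum_{j=2}^mc_j\kappa_j(a,u)|}{1+a^2},$$
*where $C$ does not depend on $m$.*

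*Proof.* Put $\Phi=\sum_jc_j\kappa_j$. By homogeneity, it is enough to bound $|c_2|$ when $|\Phi(a,u)|\le1+a^2$ on $\Omega_m$. Define

$$f(w)=-2\sum_{j=2}^m(j-1)!\,c_jw^j,\qquad r_0=1+\frac1{\cos\phi},\qquad H=\max\Big\{1,\max_{|w|\le r_0}|f'(w)|\Big\}.$$

We shall prove that $H\le CH^{3/4}$. This gives $H\le C$, and hence $4|c_2|=|f''(0)|\le C$.

*Step 1: the real part of $f$ on $S$.* Let $\psi(a,u)=\operatorname{Re}f(a/(u+i\pi))$. By (A.8),
$$\Phi(a,u)=\sum_{n=1,3,5,\dots}\psi(a/n,u/n).$$
Since $f(0)=f'(0)=0$, Schwarz's lemma gives $|f(w)|\le H|w|^2$ for $|w|\le1$. Hence $|\Phi(a,u)|\le Ha^2$ for $a\le1$. The same bound on $f$ makes the double series in Möbius inversion absolutely convergent. Writing $\operatorname{mob}$ for the Möbius function, we get

$$\psi(a,u)=\sum_{n=1,3,5,\dots}\operatorname{mob}(n)\,\Phi(a/n,u/n).$$

Split this sum at $n_0=\lceil(1+a)\sqrt H\rceil$. On $\Omega_m$ we obtain

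$$|\psi(a,u)|\le\sum_{n\le n_0}\Big(1+\frac{a^2}{n^2}\Big)+\sum_{n>n_0}\frac{Ha^2}{n^2}\le C\sqrt H(1+a^2).$$

Put $\rho=m^\alpha/|\theta+i\pi|$. The points $a/(u+i\pi)$ with $(a,u)\in\Omega_m$, together with their conjugates, cover $S\cap\{|w|\le\rho\}$. As $f$ has real coefficients, it follows that $|\operatorname{Re}f(w)|\le C\sqrt H(1+|w|)^2$ on this set.

*Step 2: two bounds for $f'$.* Let
$$S_1=\{x+iy:|y|\ge(1+|x|)\tan\phi\}.$$
The disc of radius $\sin\phi$ about any point of $S_1$ lies in $S$. The gradient estimate for the harmonic function $\operatorname{Re}f$ gives

$$|f'(w)|\le C\sqrt H(1+|w|)^2,\qquad w\in S_1,\ |w|\le\rho-1. \tag{A.9}$$

For large $m$ this applies on the segment $[i\rho/4,i\rho/2]$. By Bernstein's growth inequality, a polynomial of degree at most $m$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|z|+1)^m$ at every complex $z$. Rescaling the segment gives

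$$|f'(w)|\le C^m\sqrt H,\qquad |w|\le\rho. \tag{A.10}$$

*Step 3: the complement of $S_1$.* This complement is $(\Sigma-1)\cup(1-\Sigma)$. Put $\tau_0=(\cos\phi)^{-1/\alpha}$ and $\tau_1=(\rho/2)^{1/\alpha}$. Note that $\tau_1$ is a constant multiple of $m$. On the half-disc $\operatorname{Re}\tau\ge0$, $|\tau|\le\tau_1$, consider

$$Q(\tau)=\frac{f'(\tau^\alpha-1)}{(1+\tau)^2}.$$

It is continuous there and analytic in the interior. On the boundary we have three estimates.

- If $\tau=iy$ with $|y|\le\tau_0$, then $|\tau^\alpha-1|\le r_0$, so $|Q|\le H$.
- If $\tau=iy$ with $\tau_0\le|y|\le\tau_1$, then $\tau^\alpha-1\in S_1$, so $|Q|\le C\sqrt H$ by (A.9).
- On the semicircle, $|Q|\le C^m\sqrt H$ by (A.10).

For $j=0,1$, let $\pi\omega_j(\tau)$ be the angle under which the segment $[-i\tau_j,i\tau_j]$ is seen from $\tau$. The function $\omega_j$ is harmonic in the right half-plane and takes values in $[0,1]$. It equals 1 on the open segment and $1/2$ on the open semicircle $|\tau|=\tau_j$. The maximum principle for the subharmonic function $\log|Q|$, which is bounded above, gives

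$$\log|Q(\tau)|\le C+\tfrac12\big(1+\omega_0(\tau)\big)\log H+Cm\big(1-\omega_1(\tau)\big).$$

Let $w\in\Sigma-1$ with $|w|=r_0$, and put $\tau=(w+1)^{1/\alpha}$. Then $\tau_0\le|\tau|\le C$. Hence $\omega_0(\tau)\le1/2$ and $1-\omega_1(\tau)\le C|\tau|/\tau_1\le C/m$. It follows that $|f'(w)|\le CH^{3/4}$.

The same argument for $f(-w)$ covers the points of the circle $|w|=r_0$ that lie in $1-\Sigma$. The remaining points are covered by (A.9). The maximum principle now gives $H\le CH^{3/4}$. ∎

### A.5 Rounding to whole numbers of loci

Write $\kappa=(\kappa_2,\dots,\kappa_m)$, regarded as a function on $\Omega_m$.

**Lemma 5** *Let $W$ be a positive continuous function on $\Omega_m$, and let $\nu$ be a finite signed measure on $\Omega_m$. There is a finitely supported signed measure $\tilde\nu$ with integer masses such that*
$$\int\kappa\,\mathrm d\tilde\nu=\int\kappa\,\mathrm d\nu,\qquad \int W\,\mathrm d|\tilde\nu|\le\int W\,\mathrm d|\nu|+2m\max W.$$

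*Proof.* The theorem of Hobby and Rice (1965) states that, for any $j$ real integrable functions on an interval, there is a function with values $\pm1$ and at most $j$ sign changes that is orthogonal to all of them.

Suppose first that $\nu$ is finitely supported, with masses in $2^{-b}\mathbb Z$ for some $b\ge1$. Let $x_i=(a_i,u_i)$ be the atoms whose mass is an odd multiple of $2^{-b}$. Join each $x_i$ by a segment to $(0,u_i)$, where $\kappa$ vanishes. Lay these segments end to end, and apply the theorem to the $m-1$ derivatives of $\kappa_2,\dots,\kappa_m$ along them. Integration produces a measure

$$\lambda=\sum_i\pm[x_i]+2\sum_j\pm[y_j],\qquad \int\kappa\,\mathrm d\lambda=0.$$

Here $[x]$ is the unit mass at $x$, and the points $y_j$ are the sign changes interior to the segments. There are fewer than $m$ of them.

Both measures $\nu_\pm=\nu\pm2^{-b}\lambda$ have masses in $2^{1-b}\mathbb Z$, and both give $\kappa$ the same integral as $\nu$ does. For $|t|\ge2^{-b}$ we have $|t+2^{-b}|+|t-2^{-b}|=2|t|$. Hence one of the two measures satisfies

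$$\int W\,\mathrm d|\nu_\pm|\le\int W\,\mathrm d|\nu|+2^{1-b}m\max W.$$

Repeating this step for $b-1,\dots,1$ proves the claim in this case.

For general $\nu$, take finitely supported measures $\nu_n$ with dyadic masses such that $\int\kappa\,\mathrm d\nu_n\to\int\kappa\,\mathrm d\nu$ and $\limsup\int W\,\mathrm d|\nu_n|\le\int W\,\mathrm d|\nu|$. Their roundings consist of a bounded number of signed unit masses, because $\min W>0$. Along a subsequence, the number and the signs are constant and the locations converge. The limit is the required measure. ∎

### A.6 The lower bound

**Proposition 1** *Let $N$ be large, and let $k$ be a real number with $L\le k\le L^\gamma$. There are sums $U$ and $U'$, each of at most $k$ independent two-valued loci, and a number $\Delta\ge ck/L^\gamma$, with the following properties. First, $\operatorname{Var}U=\operatorname{Var}U'+\Delta\le1/4$. Second, the laws of*

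$$U+\sqrt{1/2}\,Z\qquad\text{and}\qquad U'+\sqrt{1/2+\Delta}\,Z \tag{A.11}$$

*are within $N^{-2}$ in total variation. The same is true with "two-valued loci" replaced by "sums of two independent, identically distributed, two-valued loci".*

*Proof.* By Lemma 4, the map $(1+a^2)^{-1}\sum_jc_j\kappa_j\mapsto c_2$ is a well-defined linear functional of norm at most $C$ on a subspace of the continuous functions on $\Omega_m$. The Hahn-Banach and Riesz theorems give a signed measure $\nu$ with

$$\int\kappa_2\,\mathrm d\nu=1,\qquad \int\kappa_j\,\mathrm d\nu=0\quad(3\le j\le m),\qquad \int(1+a^2)\,\mathrm d|\nu|\le C.$$

Let $m\le k'\le m^\gamma$. Apply Lemma 5 to $k'\nu$ with $W=1/k'+a^2/m^\gamma$. We have $\int W\,\mathrm d|k'\nu|\le C$. Since $\gamma=1+2\alpha$, we also have $m\max W\le2$. Therefore $\int W\,\mathrm d|\tilde\nu|\le C_1$ for a constant $C_1\ge1$.

Discard the atoms with $a=0$. Read the positive and negative parts of $\tilde\nu$ as two lists of loci. Together they contain at most $C_1k'$ loci, whose squared ranges sum to at most $C_1m^\gamma$. The sums over the two lists have variances differing by $k'$, and they have equal cumulants of orders $3,\dots,m$.

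Now choose
$$m=\lfloor L/C_1\rfloor,\qquad k'=\min\{k/C_1,m^\gamma\}.$$
Then $m\le k'\le m^\gamma$ and $ck\le k'\le k/C_1$. Multiply all loci by $(\eta m^{-\gamma})^{1/2}$, where $\eta>0$ is a small constant. Call the resulting sums $U$ and $U'$. Their variances differ by $\Delta=\eta k'/m^\gamma$, so that $c\eta k/L^\gamma\le\Delta\le\eta$.

Let $V_1=U$ and $V_2=U'+\sqrt\Delta\,Z'$, with $Z'$ an independent standard normal variable. These variables have the same first $m$ cumulants, and hence the same first $m$ moments. By Hoeffding's lemma, both satisfy $\mathbb Ee^{tV}\le e^{wt^2/2}$ with $w=2C_1\eta$. The inequality $|x|^j\le(j/(et))^je^{t|x|}$, at $t=\sqrt{j/w}$, gives

$$\mathbb E|V|^j\le2\sqrt{w^jj!}.$$

Take $\sigma^2=1/2$ and $w\le1/4$. The density of $V+\sigma Z$ relative to the law of $\sigma Z$ is

$$\sum_{j\ge0}\frac{\mathbb EV^j}{\sigma^jj!}\,\mathrm{He}_j(y/\sigma),$$

where $\mathrm{He}_j$ are the Hermite polynomials. By the moment bound, this series converges in $L^2$ of that law. Orthogonality and the Cauchy-Schwarz inequality bound the total variation distance between the laws (A.11) by

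$$\frac12\Big(\sum_{j>m}\frac{(\mathbb EV_1^j-\mathbb EV_2^j)^2}{\sigma^{2j}j!}\Big)^{1/2}\le2\Big(\sum_{j>m}(2w)^j\Big)^{1/2}\le3(2w)^{L/(2C_1)}.$$

This is at most $N^{-2}$ if $\eta$ is small enough. Also $\operatorname{Var}U\le w\le1/4$.

For the last assertion, add an independent copy to every locus. This doubles all cumulants, as well as $\Delta$ and $w$. The same proof then applies with $\eta$ halved. ∎

The laws of $N$ observations from the two models (A.11) are within $1/N$ in total variation. Their environmental variances differ by $\Delta$. Hence every estimator has expected absolute error at least $\Delta(1-1/N)/2$ in one of them. Applying this with $\min\{k,L^\gamma\}$ in place of $k$ completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

*Upper bound.* For a fixed integer $J$, put $d_j=2^j\delta$ and

$$T=\frac1J\sum_{j=1}^J\hat I(h_{d_j})-\sigma^2 .$$

Let $t_l$ be the fraction of indices $j\in\{1,\dots,J\}$ for which $a_l\le d_j$. By Lemma 2 and (2.1),

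$$\sum_{j=1}^J\big|F_{d_j}(X_l)-v_l\mathbf 1\{a_l\le d_j\}\big|\le Cv_l\sum_{j=1}^J\min\Big\{\frac{a_l}{d_j},\frac{d_j^2}{a_l^2}\Big\}\le Cv_l,$$

where $C$ does not depend on $J$. Moreover, $d_JR=2^JR^{-2\alpha}\to0$ as $N\to\infty$. On the event of Lemma 3, (A.7) therefore gives

$$\Big|T-\sum_lt_lv_l\Big|\le\frac CJ+o(1)$$

uniformly over $\mathcal P$. Choose $J$ so that the right side is at most $\varepsilon/4$ for large $N$.

Take $N=\lceil\exp(C_2k^{1/\gamma})\rceil$, with $C_2$ so large that $4^Jk\delta^2\le\varepsilon/8$. For this choice, $k\delta^2$ is also bounded below by a positive constant depending only on $p$ and $\varepsilon$. Hence $2/(pDk)\le\delta^2$ for all sufficiently large $D$.

Under $H_0$, every locus with $t_l>0$ has $v_l\le4^J\delta^2$. Thus $\sum_lt_lv_l\le\varepsilon/8$.

Under $H_1$, every locus outside the largest $Dk$ has $v_l\le1/(Dk)$. By (2.1) it has $a_l\le\delta$, so that $t_l=1$. Thus $\sum_lt_lv_l\ge\varepsilon$.

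The test that rejects $H_0$ when $T>\varepsilon/2$ therefore has both error probabilities at most $N^{-1/4}$.

*Lower bound.* Let $N=\lfloor\exp(k^{1/\gamma})\rfloor$, so that $L^\gamma\le k$. Apply Proposition 1 with $L^\gamma$ in place of $k$. Then $\Delta\ge2\varepsilon_0$ for a constant $\varepsilon_0>0$ depending only on $p$.

Take the known variance to be $\sigma^2=1/2$. The first model in (A.11) satisfies $H_0$. Let $W_n$ be a sum of $n$ independent loci, each equal to $\pm\sqrt{\Delta/n}$ with equal probabilities. For $n\ge2Dk$, the model $U'+W_n+\sqrt{1/2}\,Z$ satisfies $H_1$.

As $n\to\infty$, the central limit theorem shows that its density converges pointwise to that of the second model in (A.11). By Scheffé's lemma, the convergence also holds in total variation. Hence, with $N$ or fewer observations, the maximal error probabilities of any test sum to at least $1-1/N$. This gives $N^*(k)>N$. ∎

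## C Proof of Theorem 3

In this section constants may also depend on $\sigma_0$. For real $t$, put $\Lambda(t)=\log M(t)$. Under exponential tilting, a locus of range $a$ has variance at most $a^2/4$. Together with (2.1), this gives

$$\sigma_0^2\le\Lambda''(t)\le2A. \tag{C.1}$$

*Reduction to $\Lambda$.* Let $y_s=\min_{t>0}(\Lambda(t)+s)/t$. The minimizer $t_s$ solves
$$t\Lambda'(t)-\Lambda(t)=\int_0^tu\Lambda''(u)\,\mathrm du=s.$$
Hence

$$t_s\in J_s=\big[\sqrt{s/A},\ \sqrt{2s}/\sigma_0\big],\qquad c\sqrt s\le y_s=\Lambda'(t_s)\le2\sqrt{As}.$$

Chernoff's bound gives $x_s\le y_s$.

For the other direction, put $b=2\sqrt A$. Under the law tilted by $t>0$, Chebyshev's inequality gives $|Y-\mu-\Lambda'(t)|<b$ with probability at least $1/2$. Therefore

$$\mathbb P\big(Y-\mu>\Lambda'(t)-b\big)\ge\tfrac12\exp\{\Lambda(t)-t\Lambda'(t)-tb\}.$$

Take $t=t_s-(b+1)/\sigma_0^2$, which is at least 1 when $s\ge L$ and $N$ is large. By (C.1), $t\Lambda'(t)-\Lambda(t)\le s-t(b+1)$. The probability above is then at least $e^{-s}$, so $x_s\ge\Lambda'(t)-b$. Using (C.1) again, we obtain

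$$y_s-C\le x_s\le y_s. \tag{C.2}$$

*Estimation of $\Lambda'$.* For $t>4R$, define

$$\eta(t)=\frac1{E_\alpha(1/(\delta t))},\qquad g_t(z)=\eta(t)\,\frac{E_\alpha(1/(\delta z))}{z(t-z)}.$$

Work on the event of Lemma 3. Outside the contour, the only singularity of $g_t$ is a simple pole at $t$, with residue $-1/t$. At infinity, $g_t(z)=-\eta(t)z^{-2}+O(z^{-3})$. Integrating (A.6) term by term gives

$$I(g_t)=\frac{\Lambda'(t)}t-\eta(t)\sigma^2-\sum_{|z_i|>\hat r}g_t(z_i).$$

Every zero lies in $S$, so $|t-z_i|\ge|z_i|\sin\phi$. By (A.4), $|g_t(z_i)|\le C\eta(t)|z_i|^{-2}$. On the contour, (A.3) gives $|g_t|\le CR^{-2}e^{R^2}$. Hence, by (A.6), Lemma 3 and the second part of (A.3),

$$\Big|\hat I(g_t)-\frac{\Lambda'(t)}t\Big|\le C\big(\exp\{-(\delta t)^{-1/\alpha}\}+N^{-1/5}\big). \tag{C.3}$$

Estimate $\Lambda'(t)$ by $\hat M'(t)/\hat M(t)$ for $0\le t\le4R$, and by $t\hat I(g_t)$ for $t>4R$. Let $\hat\Lambda(t)$ be the integral of this estimate from $0$ to $t$. By Lemma 3 and (C.3),

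$$\sup_{t\in J_s}\frac{|\hat\Lambda(t)-\Lambda(t)|}{t}\le C\sqrt s\,\Big(\exp\{-c(L^\gamma/s)^{1/(2\alpha)}\}+N^{-1/5}\Big). \tag{C.4}$$

*Part (a).* Let $\hat x_s$ be $\min_{t\in J_s}(\hat\Lambda(t)+s)/t$, truncated to $[0,2\sqrt{As}]$. On the event of Lemma 3, $|\hat x_s-y_s|$ is bounded by the right side of (C.4). Outside this event, the relative error of $\hat x_s$ is bounded by a constant.

Now combine these facts with (C.2), and recall that $2\alpha=\gamma-1$. This gives the stated bound with an additional term $CN^{-1/5}$. That term is absorbed by $C/\sqrt s$ if $s\le L^\gamma$, and by the exponential term otherwise.

*Part (b).* Apply Proposition 1 with $k=L^\gamma$, so that $\Delta\ge c$. By (2.1) and the Cauchy-Schwarz inequality, $|U|$ and $|U'|$ are at most $C\sqrt k$. Let $\zeta_s\sim\sqrt{2s}$ be the standard normal quantile with tail probability $e^{-s}$. The values of $x_s$ in the two models (A.11) are

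$$\sqrt{1/2}\,\zeta_s+O(\sqrt k)\qquad\text{and}\qquad\sqrt{1/2+\Delta}\,\zeta_s+O(\sqrt k).$$

For $s\ge Ck$ with $C$ large, both are of order $\sqrt s$, and they differ by at least $c\sqrt s$. The laws of the two samples are within $1/N$ in total variation. Hence every estimator has expected relative error at least $c$ in one of the two models. ∎
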